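\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\boldsymbol{\epsilon}}\newcommand{\gam}{\boldsymbol{\gamma}}
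\newcommand{\Gam}{\boldsymbol{\Gamma}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\R}{\mathbb{R}}\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\title{The Accuracy Smoothness Dilemma under Aggregation:\\ Sharp Limits for Coherent M-SSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Multivariate forecasts are routinely combined into totals, indices and spreads. The multivariate Smooth Sign Accuracy (M-SSA) predictor controls the mean time between sign changes, or holding time, of each component, but not of these aggregates. For stationary Gaussian data and $m$ targets with linearly independent conditional expectations, we study predictors all of whose linear combinations have holding time at least $h\geq2$. We compare each aggregate with the M-SSA predictor designed for it alone. First, we find the exact worst-case cost of the stronger guarantee among linear filters of a given length. With at least two targets, and no more targets than series, explained variance is divided by $(3+\rho/\rho_{max})/2<2$, where $\rho<\rho_{max}$ are the required and the largest feasible first-order autocorrelations. Second, we determine how far nonlinear or randomized causal predictors with this guarantee can improve on M-SSA. Here M-SSA has unrestricted length, and accuracy is the covariance between the target and the sign of the predictor, which is the M-SSA objective in the linear case. The largest factor by which all aggregates can be improved at once is $(1+O(m^{-1/3}))\sqrt{\tau}$, uniformly in $h$, where $\tau>1$ solves $\tau-1-\log\tau=2\log(h)/m$. In large systems this gain therefore vanishes exactly when $\log h=o(m)$.
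\end{abstract}

\section{Introduction}

Decisions often depend on the sign of a forecast, and each change of sign has a cost. A predictor should therefore follow its target closely and cross zero rarely, and these two demands compete. The Smooth Sign Accuracy (SSA) approach of Wildi (2024, 2026a) formalizes this accuracy-smoothness dilemma. It maximizes the target correlation subject to a prescribed holding time (HT), the mean duration between zero crossings. For Gaussian data the HT is determined by the first-order autocorrelation, a link that goes back to Rice (1944). Wildi (2026b) extends the approach to several series under the name M-SSA, and Wildi (2026c) treats integrated processes. In these works the efficient frontier is derived for one target at a time, and within the class of linear filters.\\

A vector of forecasts, however, is rarely read one component at a time. Sectoral growth rates are averaged, yields are subtracted and returns are combined into portfolios. The reconciliation literature calls forecasts coherent if the forecast of an aggregate is the aggregate of the forecasts, see Hyndman et al.\ (2011) and Wickramasuriya, Athanasopoulos and Hyndman (2019). The mean squared error (MSE) predictor remains optimal under aggregation. M-SSA need not even remain feasible: two predictors with a long HT can add up to a series that changes sign at almost every step. We therefore call a vector predictor $h$-\emph{coherent} if every linear combination of its components has an HT of at least $h$. In a stationary Gaussian framework, we ask how much of the accuracy of M-SSA survives this stronger guarantee, and how much can be gained by then leaving the linear class.\\

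Both questions have sharp answers. For $n$ series, $m\geq2$ targets and linear filters of length $L$, Theorem \ref{linear} gives the exact worst-case loss and a predictor that attains the bound. If $m\leq n$ and $h<L+1$, every aggregate retains more than half of the variance explained by its own M-SSA predictor, and one half is the best constant valid for all $h$ and $L$. Theorem \ref{general} covers all stationary causal $h$-coherent predictors, with accuracy measured by the covariance between the target and the sign of the predictor. It determines, up to a factor $1+O(m^{-1/3})$, the largest improvement over M-SSA that is possible for all aggregates simultaneously. For a single target, a threshold rule can improve on SSA by a factor that is unbounded in $h$. For a large system, an improvement by any fixed percentage requires an HT that is exponential in $m$. To our knowledge, this is the first optimality property of M-SSA beyond the linear class.\\

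Several of our tools are classical. The factor of about two is related to the comparison between the $K$-functional of a pair of Hilbert spaces and its quadratic version, see Bergh and L\"ofstr\"om (1976). The additional difficulty here is that the HT constraint is not convex and must hold on a whole subspace. We meet it by a matrix version of the `spectral completion' of Wildi (2026a), which adds an eigenvector to a filter. Averaging sign changes over random weights is the random hyperplane argument familiar from Goemans and Williamson (1995). Finally, Theorem \ref{general} has an analogue in control: threshold rules beat periodic sampling for a scalar state ({\AA}str\"om and Bernhardsson, 2002), but can lose this advantage when there are many agents (Meister et al., 2022). Those results concern the number of transmissions and do not address zero crossings.\\

Section \ref{criterion} defines coherence and efficiency; Section \ref{solution} proves the two theorems; Section \ref{applications} applies the method to sign accuracy and to targets of mixed persistence; Section \ref{conclusion} concludes.

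\section{Coherent M-SSA Criterion}\label{criterion}

We first recall the M-SSA criterion, and then extend its two performance measures to general predictors and to aggregates.

\subsection{M-SSA}

Let $\bx_t$ be a zero-mean, stationary and purely non-deterministic Gaussian process of dimension $n$, whose innovation covariance $\boldsymbol{\Sigma}$ has full rank. After multiplication by $\boldsymbol{\Sigma}^{-1/2}$, the innovations $\eps_t$ are independent standard Gaussian vectors. As in Wildi (2026b), filters act on the innovations, and their length refers to this representation. Let $\cH$ be the Hilbert space of square summable sequences $\bb=(\bb_0,\bb_1,\ldots)$ in $\R^n$, with inner product $\bb'\bc$ and norm $|\bb|$. The output of $\bb$ is written $\bb(t):=\sum_{k\geq0}\bb_k'\eps_{t-k}$. Define the symmetric operator $\bA$ by $(\bA\bb)_k=(\bb_{k-1}+\bb_{k+1})/2$, with $\bb_{-1}=\mathbf{0}$. If $\Delta$ denotes the first difference in time, then
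\begin{equation}\label{moments}
E[\bb(t)\bc(t)]=\bb'\bc,\qquad E[\bb(t)\bb(t-1)]=\bb'\bA\bb,\qquad E[\Delta\bb(t)\Delta\bc(t)]=2\bb'(\bI-\bA)\bc.
\end{equation}
The HT of $\bb(t)$ is $\pi/\arccos(\bb'\bA\bb/\bb'\bb)$, see Kedem (1986). Throughout, we fix $h\geq2$ and set $\rho:=\cos(\pi/h)$. The HT is then at least $h$ if and only if $\bb'\bA\bb\geq\rho\,\bb'\bb$.

The filters of length $L$ form a subspace $\cH_L$ of dimension $d=nL$. On this subspace the form $\bb'\bA\bb$ has the matrix $\bI_n\otimes\mathbf{M}$, where the $L\times L$ matrix $\mathbf{M}$ has entries $1/2$ next to the diagonal and zeros elsewhere. In decreasing order, its eigenvalues are
\[
\mu_j=\cos\left(\frac{\lceil j/n\rceil\pi}{L+1}\right),\qquad j=1,\ldots,d,
\]
and we denote orthonormal eigenvectors by $\bv_1,\ldots,\bv_d$. In particular $\mu_1=-\mu_d=\cos(\pi/(L+1))=:\rho_{max}$.

The target $\bz_t\in\R^m$ is any square summable, possibly two-sided, linear filter of the innovations. Forecast horizons are absorbed in its definition, and $m$ may differ from $n$. Its MSE predictor defines a linear map $\Gam:\R^m\to\cH$ through
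\[
(\Gam\ba)(t)=E[\ba'\bz_t\mid\eps_j,\ j\leq t].
\]
We assume that $\Gam$ is injective. For $h<L+1$ and $\gam\in\cH$, the value of the M-SSA criterion is
\begin{equation}\label{mssa}
K_L(\gam):=\max\{\bb'\gam:\ \bb\in\cH_L,\ \bb'\bb=1,\ \bb'\bA\bb\geq\rho\},\qquad K(\gam):=\sup_LK_L(\gam).
\end{equation}
Thus $K_L(\Gam\ba)$ is the best target correlation for the aggregate $\ba'\bz_t$, multiplied by the standard deviation of that aggregate. If the MSE predictor of length $L$ is too noisy, the HT constraint is active and \eqref{mssa} is the criterion of Wildi (2026b). Otherwise the MSE predictor solves \eqref{mssa}, up to scale. Corollary \ref{exact} treats an HT constraint imposed as an equality.

\subsection{General Predictors}

A \emph{predictor} is a process $\by_t\in\R^m$ such that $(\by_t,\eps_t)$ is strictly stationary and, for each $t$, the future $(\eps_j)_{j>t}$ is independent of $(\by_j,\eps_j)_{j\leq t}$. It may be nonlinear or randomized, and it may have unbounded memory. It is \emph{linear of length} $L$ if $\ba'\by_t=(\bB\ba)(t)$ for a linear map $\bB:\R^m\to\cH_L$. With $\sign(0)=0$, the HT and the accuracy of the aggregate with weights $\ba$ are
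\[
ht(\by,\ba):=\frac{1}{P(\sign\ba'\by_t\neq\sign\ba'\by_{t-1})},\qquad
g(\by,\ba):=\sqrt{\frac{\pi}{2}}\,E\big[\sign(\ba'\by_t)\,\ba'\bz_t\big].
\]
Up to the constant, $g$ is the mean payoff from acting on the predicted sign. For a linear predictor with $\bB\ba\neq\mathbf{0}$, Gaussianity gives
\[
g(\by,\ba)=\frac{(\bB\ba)'\Gam\ba}{|\bB\ba|},
\]
which is the M-SSA objective. We use $g$ because, like the HT, it depends on the predictor only through its sign. The ordinary correlation of a nonlinear predictor can be altered by a time-varying positive amplitude that the HT does not register.

\subsection{Coherence and Efficiency}

A predictor is $h$-\emph{coherent} if $ht(\by,\ba)\geq h$ for every $\ba\in\R^m\setminus\{\mathbf{0}\}$. M-SSA does not have this property in general. To see this, define
\begin{equation}\label{pair}
\bb_\pm:=\sqrt{1-p}\,\bv_1\pm\sqrt{p}\,\bv_d,\qquad p:=\frac{\mu_1-\rho}{\mu_1-\mu_d}.
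\end{equation}
Both filters have unit norm and HT $h$, so M-SSA reproduces the two targets $\bb_+(t)$ and $-\bb_-(t)$ exactly. The sum of the two predictors is a multiple of $\bv_d(t)$, whose HT is only $(L+1)/L$.

We compare a coherent predictor with the whole family of M-SSA predictors, one for each aggregate, through the efficiencies
\[
\eff_L(\by):=\inf_{\ba\neq\mathbf{0}}\frac{g(\by,\ba)}{K_L(\Gam\ba)},\qquad
\eff(\by):=\inf_{\ba\neq\mathbf{0}}\frac{g(\by,\ba)}{K(\Gam\ba)}.
\]
Whenever $\eff_L$ is used, $\Gam$ and $\bA$ stand for their truncations to $\cH_L$, and the truncated $\Gam$ is assumed to be injective. The denominators are positive, because the cone $\{\bb'\bA\bb\geq\rho\,\bb'\bb\}$ is symmetric and has interior points in $\cH_L$. The coherent M-SSA criterion maximizes efficiency over $h$-coherent predictors.

\section{Solution}\label{solution}

We begin with linear predictors. The first proposition shows how to add a prescribed covariance to a component of a vector filter, without reducing the covariance of any aggregate with its original value. We write $\succeq$ for the positive semidefinite order.

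\begin{Proposition}\label{completion}
Let $\bF$ and $\bS\succeq\mathbf{0}$ be $m\times m$ matrices. There is an $m\times m$ matrix $\bW$ such that $\bW'\bW=\bF'\bF+\bS$, the product $\bF'\bW$ is symmetric, and $\bF'\bW\succeq\bF'\bF$.
\end{Proposition}

\textbf{Proof}: If $\bF$ is invertible, take $\bW=(\bI+(\bF^{-1})'\bS\bF^{-1})^{1/2}\bF$. The claims follow because the square root is symmetric and dominates $\bI$. Otherwise, approximate $\bF$ by invertible matrices. The corresponding matrices $\bW$ are bounded, by the first identity, and any limit point has the required properties.\hfill\qedsymbol

\begin{Theorem}\label{linear}
Let $2\leq h<L+1$ and $2\leq m\leq nL$. If $L+1>\lceil m/n\rceil h$, or equivalently $\mu_m>\rho$, define
\[
\Pi:=1+\frac{\rho_{max}^2-\rho^2}{2\rho_{max}(\mu_m-\rho)}.
\]
The following assertions hold for linear predictors of length $L$.
\begin{enumerate}
\item If $\mu_m>\rho$, then for every injective $\Gam$ there is an $h$-coherent predictor with $\eff_L(\by)\geq\Pi^{-1/2}$. Without any rescaling, it also satisfies
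\[
E[(\ba'\bz_t-\ba'\by_t)^2]\leq\Var(\ba'\bz_t)-K_L(\Gam\ba)^2/\Pi\qquad\textrm{for all }\ba.
\]
\item If $\mu_m>\rho$ and $\Gam=(\bv_1,\ldots,\bv_{m-1},\bv_d)$, then every $h$-coherent predictor has $\eff_L(\by)\leq\Pi^{-1/2}$.
\item If $\mu_m\leq\rho$, then for the same $\Gam$ every $h$-coherent predictor has $\eff_L(\by)\leq0$.
\end{enumerate}
\end{Theorem}

\textbf{Proof}: Split $\bQ:=\bA-\rho\bI=\bQ_+-\bQ_-$ into its positive and negative spectral parts, and let $q:=\mu_m-\rho$. For the first assertion, set
\[
\bPhi:=\bI+\bQ_-/q,\qquad\bB_0:=\bPhi^{-1}\Gam,\qquad\bS:=\bB_0'\bQ_-\bB_0/q,\qquad\bG:=\Gam'\bPhi^{-1}\Gam.
\]
Let $\bV:=(\bv_1,\ldots,\bv_m)$ and decompose $\bB_0=\bV\bF+\bB_1$, with $\bV'\bB_1=\mathbf{0}$. Since $\bQ_-\bV=\mathbf{0}$, we have $\bF=\bV'\Gam$. With $\bW$ from Proposition \ref{completion}, our predictor is
\[
\bB:=\bV\bW+\bB_1.
\]
The range of $\bV$ is invariant under $\bQ$, and $\bV'\bQ\bV\succeq q\bI$. Therefore
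\begin{align*}
\bB'\bB&=\bB_0'\bB_0+\bS=\bB_0'\bPhi\bB_0=\bG,\\
\Gam'\bB&=\Gam'\bB_0+\bF'(\bW-\bF)\succeq\bG,\\
\bB'\bQ\bB&\succeq q\bW'\bW-\bB_1'\bQ_-\bB_1=q(\bW'\bW-\bS)\succeq\mathbf{0}.
\end{align*}
As $\bG$ is positive definite, the first and third lines show that the predictor is $h$-coherent. The first two lines give $g(\by,\ba)\geq\sqrt{\ba'\bG\ba}$, and an MSE of at most $\Var(\ba'\bz_t)-\ba'\bG\ba$.

It remains to compare $\ba'\bG\ba$ with $K_L(\Gam\ba)^2$. On $[\mu_d,\mu_1]$, the convex function $\mu\mapsto\max(\rho-\mu,0)$ lies below its chord $(\rho-\mu_d)(\mu_1-\mu)/(\mu_1-\mu_d)$. Every $\bb$ that is feasible in \eqref{mssa} therefore satisfies
\begin{equation}\label{chord}
\bb'\bQ_-\bb\leq\frac{(\rho-\mu_d)(\mu_1-\rho)}{\mu_1-\mu_d}=\frac{\rho_{max}^2-\rho^2}{2\rho_{max}}.
\end{equation}
Hence $\bb'\bPhi\bb\leq\Pi$, and the Cauchy-Schwarz inequality yields $(\bb'\Gam\ba)^2\leq\Pi\,\ba'\bG\ba$. This proves the first assertion.

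For the other two, let $\mathcal{V}$ be the span of $\bv_1,\ldots,\bv_{m-1},\bv_d$, and suppose that $\bB$ is $h$-coherent with efficiency $e>0$. Then $\bB$ is injective, and its range $\mathcal{W}$ is an $m$-dimensional space on which $\bb'\bQ\bb\geq0$. Denoting orthogonal projections by $\mathbf{P}$, we have
\[
|\mathbf{P}_{\mathcal{W}}\gam|\geq eK_L(\gam)>0\qquad\textrm{for all }\gam\in\mathcal{V}\setminus\{\mathbf{0}\}.
\]
So $\mathbf{P}_{\mathcal{W}}:\mathcal{V}\to\mathcal{W}$ is a bijection, as is its adjoint $\mathbf{P}_{\mathcal{V}}:\mathcal{W}\to\mathcal{V}$. Let $\bR:\mathcal{V}\to\mathcal{W}$ be the inverse of the latter. If $\bb\in\mathcal{V}$ is feasible in \eqref{mssa}, choose $\gam\in\mathcal{V}$ with $\mathbf{P}_{\mathcal{W}}\gam=\bR\bb$. Then
\[
|\bR\bb|^2=\gam'\bR\bb=\gam'\bb\leq K_L(\gam)\leq|\bR\bb|/e,
\]
so that $|\bR\bb|\leq1/e$. We apply this to the two filters in Equation \eqref{pair}, which belong to $\mathcal{V}$ because $m\geq2$. Averaging the squares gives
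\begin{equation}\label{average}
e^{-2}\geq(1-p)|\bR\bv_1|^2+p|\bR\bv_d|^2.
\end{equation}
Clearly $|\bR\bv_1|\geq1$. Moreover $\bR\bv_d=\bv_d+\br$, where $\br$ is orthogonal to $\mathcal{V}$ and thus lies in the span of $\bv_m,\ldots,\bv_{d-1}$. Since $\bR\bv_d\in\mathcal{W}$,
\[
0\leq(\bR\bv_d)'\bQ(\bR\bv_d)\leq-(\rho-\mu_d)+q|\br|^2.
\]
This is impossible if $q\leq0$, which proves the third assertion. If $q>0$, it gives $|\bR\bv_d|^2\geq1+(\rho-\mu_d)/q$. Equation \eqref{average} then yields $e^{-2}\geq1+p(\rho-\mu_d)/q=\Pi$.\hfill\qedsymbol\\

\textbf{Remark}: In Wildi (2026b) there is one target for each series. For $m\leq n$ we have $\mu_m=\rho_{max}$, so that
\[
\Pi=\frac12\left(3+\frac{\rho}{\rho_{max}}\right)<2,
\]
and $\Pi\to2$ as $h\to L+1$. With more targets than series, for example several horizons, a positive efficiency can be guaranteed exactly when $L+1>\lceil m/n\rceil h$. The proof also shows why reconciliation in the usual sense does not suffice. In example \eqref{pair}, any linear recombination of the two M-SSA predictors stays in $\mathcal{V}$, whereas a positive efficiency requires $\br\neq\mathbf{0}$. There, a useful coherent predictor must contain a component that is uncorrelated with every target.

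\begin{Corollary}\label{exact}
Let $2\leq m\leq n$ and $2\leq h<L+1$. Require $ht(\by,\ba)=h$ for all $\ba\neq\mathbf{0}$, and replace the inequality in \eqref{mssa} by an equality. Then the first two assertions of Theorem \ref{linear} hold with $\Pi=2$.
\end{Corollary}

\textbf{Proof}: Let $q_+:=\mu_1-\rho$ and $q_-:=\rho-\mu_d$. Take $\bPhi:=\bI+\bQ_-/q_++\bQ_+/q_-$, and define $\bB_0$ and $\bG$ as before. We apply Proposition \ref{completion} twice: to the coordinates of $\bB_0$ along $\bv_1,\ldots,\bv_m$ with $\bS_+:=\bB_0'\bQ_-\bB_0/q_+$, and to those along $\bv_{d-m+1},\ldots,\bv_d$ with $\bS_-:=\bB_0'\bQ_+\bB_0/q_-$. On these two blocks $\bQ$ equals $q_+\bI$ and $-q_-\bI$, and $\bPhi$ is a positive scalar. Hence again $\bB'\bB=\bG$ and $\Gam'\bB\succeq\bG$, while
\[
\bB'\bQ\bB=\bB_0'\bQ\bB_0+q_+\bS_+-q_-\bS_-=\mathbf{0}.
\]
By \eqref{chord}, a feasible $\bb$ has $\bb'\bQ_+\bb=\bb'\bQ_-\bb\leq q_+q_-/(q_++q_-)$. So $\bb'\bPhi\bb\leq2$, and the first assertion follows.

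The feasible filters still span $\cH_L$, since $\bQ$ is indefinite. The benchmark is therefore positive and Equation \eqref{average} remains valid, with $|\bR\bv_d|^2\geq1+q_-/q_+=1/p$. Writing $\bR\bv_1=\bv_1+\br$ with $\br$ orthogonal to $\mathcal{V}$, the equality constraint gives $0\geq q_+-q_-|\br|^2$. Thus $|\bR\bv_1|^2\geq1/(1-p)$ and $e^{-2}\geq2$.\hfill\qedsymbol\\

We now turn to general predictors. As their memory is unbounded, we compare them with M-SSA of unrestricted length. Define
\[
\kappa:=2\sin\left(\frac{\pi}{2h}\right)=\sqrt{2(1-\rho)},\qquad\bD:=\frac{2(\bI-\bA)}{\kappa^2}\succeq\mathbf{0}
\]
on $\cH$. For a filter of unit norm, the HT constraint reads $\bb'\bD\bb\leq1$. The next proposition shows that the length constraint can be relaxed.

\begin{Proposition}\label{relax}
For all $\gam\in\cH$ and $\bb\in\cH\setminus\{\mathbf{0}\}$, we have $K(\gam)\geq\bb'\gam/\sqrt{\max(\bb'\bb,\bb'\bD\bb)}$.
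\end{Proposition}

\textbf{Proof}: By scaling and density, it suffices to prove $K(\gam)\geq\bb'\gam$ when $\bb$ has finite length, $\bb'\bb<1$ and $\bb'\bD\bb<1$. Let $\bv$ be a filter of unit norm with equal weights on $J$ consecutive lags of the first innovation, starting two lags after the end of $\bb$. Then $\bv'\bb=\bv'\bD\bb=0$ and $\bv'\bD\bv=2/(J\kappa^2)$. Choose the sign of $\bv$ so that $\bv'\gam\geq0$. For large $J$, the filter $\bb+\sqrt{1-\bb'\bb}\,\bv$ is feasible in \eqref{mssa}, and its objective is at least $\bb'\gam$.\hfill\qedsymbol\\

Next, let $\ba$ be a standard Gaussian vector in $\R^m$, independent of all processes, and write $P_\ba$ and $E_\ba$ for averages over $\ba$. For $\bu,\bv\in\R^m$ put
\[
\angle(\bu,\bv):=\pi P_\ba(\sign\ba'\bu\neq\sign\ba'\bv).
\]
By rotation invariance, this is the usual angle if both vectors are non-zero. It equals $\pi$ if exactly one of them is zero, and it satisfies the triangle inequality. Let $\bu_t:=\by_t/|\by_t|$ be the direction of the predictor, with $\bu_t:=\mathbf{0}$ if $\by_t=\mathbf{0}$.

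\begin{Proposition}\label{direction}
Every $h$-coherent predictor satisfies
\[
E[\angle(\bu_t,\bu_{t-1})]\leq\pi/h,\qquad E|\Delta\bu_t|\leq\kappa,\qquad E_\ba[g(\by,\ba)]=E[\bu_t'\bz_t].
\]
\end{Proposition}

\textbf{Proof}: The first claim follows by averaging the crossing probability over $\ba$. The second follows from $|\Delta\bu_t|\leq2\sin(\angle(\bu_t,\bu_{t-1})/2)$ and Jensen's inequality. The third follows from Fubini's theorem and $E_\ba[\sign(\ba'\bu_t)\ba]=\sqrt{2/\pi}\,\bu_t$.\hfill\qedsymbol\\

Coherence thus limits the mean speed of the direction $\bu_t$. A nonlinear predictor can still choose when to move, and it gains by moving when the relevant news is large. The norm of a Gaussian vector of high dimension is nearly constant, which limits this gain. The following theorem determines its size.

\begin{Theorem}\label{general}
Let $m\geq8$, $h\geq2$ and $\eta:=m^{-1/3}$. Let $\tau>1$ be the solution of
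\begin{equation}\label{tau}
I(\tau):=\tau-1-\log\tau=\frac{2\log h}{m}.
\end{equation}
\begin{enumerate}
\item For every $n$ and every injective $\Gam:\R^m\to\cH$, there is a non-degenerate centered Gaussian law for the weights $\ba$, depending only on $\Gam$ and $h$, such that every $h$-coherent predictor satisfies
\[
\eff(\by)\leq\frac{E_\ba[g(\by,\ba)]}{E_\ba[K(\Gam\ba)]}\leq\frac{m}{m-1}\sqrt{\frac{1+2\eta}{1-\eta}}\,\sqrt{\tau}.
\]
\item For $n=m$ and $\bz_t=\eps_t$, there is an $h$-coherent predictor with $\eff(\by)\geq(1-C\eta)\sqrt{\tau}$, where $C$ is an absolute constant.
\end{enumerate}
Consequently, the supremum of $\eff(\by)$ over all systems with $m$ targets and all $h$-coherent predictors is $(1+O(m^{-1/3}))\sqrt{\tau}$, uniformly in $h\geq2$.
\end{Theorem}

\textbf{Proof}: We prove the first assertion by choosing the law of the weights, bounding the denominator from below, and bounding the numerator from above.

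\emph{The weights.} For $s\in[\eta,1-\eta]$, define
\[
\bPhi_s:=s\bI+(1-s)\bD,\qquad\bC_s:=(\Gam'\bPhi_s^{-1}\Gam)^{-1/2},\qquad\bB_s:=\bPhi_s^{-1}\Gam\bC_s,\qquad\bT_s:=s\bB_s'\bB_s.
\]
The columns of $\bB_s$ have the one-parameter form of the M-SSA solution in Wildi (2026b), with a common parameter. From $\bB_s'\bPhi_s\bB_s=\bI$ we obtain
\begin{equation}\label{split}
(1-s)\bB_s'\bD\bB_s=\bI-\bT_s,\qquad\mathbf{0}\preceq\bT_s\preceq\bI.
\end{equation}
The function $\omega(s):=\tr(\bT_s)/m$ is continuous, with values in $[0,1]$. If $\omega(\eta)\leq\eta$, take $s=\eta$. Otherwise, if $\omega(1-\eta)\geq1-\eta$, take $s=1-\eta$. In the remaining case the intermediate value theorem provides $s$ with $\omega(s)=s$. In all three cases,
\begin{equation}\label{balance}
\max\left(\frac{\omega(s)}{s},\frac{1-\omega(s)}{1-s}\right)\leq\frac{1}{1-\eta}.
\end{equation}
We fix this $s$, drop it from the notation, and replace $\bz_t,\by_t,\Gam$ by $\bC\bz_t,\bC\by_t,\Gam\bC$. This only relabels the aggregates, so coherence and efficiency are unchanged. Now $\Gam=\bPhi\bB$ and $\bB'\Gam=\bI$. We take $\ba$ standard Gaussian in these coordinates.

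\emph{The denominator.} Let $U:=\ba'\bT\ba/s$ and $V:=\ba'(\bI-\bT)\ba/(1-s)$. By \eqref{balance}, both means are at most $m/(1-\eta)$. Since $\bT^2\preceq\bT$,
\[
\Var(U)=\frac{2\tr(\bT^2)}{s^2}\leq\frac{2m}{\eta(1-\eta)},
\]
and the same bound holds for $V$. Using $\sqrt{m/\eta}=m\eta$, we find that $N:=\sqrt{\max(U,V)}$ satisfies
\[
E_\ba[N^2]\leq\frac{m}{1-\eta}+\sqrt{\Var(U)+\Var(V)}\leq m\,\frac{1+2\eta}{1-\eta}.
\]
Proposition \ref{relax} with $\bb=\bB\ba$ gives $K(\Gam\ba)\geq|\ba|^2/N$. The Gaussian Poincar\'e inequality gives $\Var|\ba|\leq1$, and hence $(E_\ba|\ba|)^2\geq m-1$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{denominator}
E_\ba[K(\Gam\ba)]\geq\frac{(E_\ba|\ba|)^2}{E_\ba[N]}\geq\frac{m-1}{\sqrt m}\sqrt{\frac{1-\eta}{1+2\eta}}.
\end{equation}

\emph{The numerator.} Define the Gaussian process $\bY_t\in\R^m$ by $\ba'\bY_t=(\bB\ba)(t)$. For any filter $\bb$, the output of $2(\bI-\bA)\bb$ at time $t$ is $\Delta\bb(t)-\Delta\bb(t+1)+\bb_0'\eps_{t+1}$. The identity $\Gam=s\bB+(1-s)\bD\bB$ therefore shows that
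\[
\bz_t-s\bY_t-(1-s)\kappa^{-2}(\Delta\bY_t-\Delta\bY_{t+1})
\]
is a linear function of the innovations after time $t$. These are independent of $\bu_t$. Since $E[\bu_t'\Delta\bY_{t+1}]=E[\bu_{t-1}'\Delta\bY_t]$ by stationarity, we obtain
\begin{equation}\label{parts}
E[\bu_t'\bz_t]=sE[\bu_t'\bY_t]+(1-s)\kappa^{-2}E[\Delta\bu_t'\Delta\bY_t].
\end{equation}
By Proposition \ref{direction}, $|\Delta\bu_t|/\kappa$ has mean at most one, and it is bounded by $2/\kappa\leq h$. A suitable convex combination of this variable and the constant $h$ is thus a variable $w$ with $|\Delta\bu_t|/\kappa\leq w\leq h$ and $E[w]=1$. Equation \eqref{parts} and the Cauchy-Schwarz inequality give
\[
E[\bu_t'\bz_t]\leq sE|\bY_t|+(1-s)E\big[w|\Delta\bY_t|/\kappa\big]
\leq\Big(sE|\bY_t|^2+(1-s)E\big[w|\Delta\bY_t|^2/\kappa^2\big]\Big)^{1/2}.
\]
By \eqref{moments} and \eqref{split}, $\sqrt s\,\bY_t$ has covariance $\bT$, and $\sqrt{1-s}\,\Delta\bY_t/\kappa$ has covariance $\bI-\bT$. The last bound therefore equals $(m+E[wX])^{1/2}$, where
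\[
X:=\sum_{i=1}^mq_i(Z_i^2-1),
\]
the $Z_i$ are independent standard Gaussian variables, and the $q_i\in[0,1]$ are the eigenvalues of $\bI-\bT$.

The function $\Lambda(\ell):=\log E[e^{\ell(Z_1^2-1)}]=-\ell-\frac12\log(1-2\ell)$ increases on $[0,1/2)$. Jensen's inequality under the density $w$ yields, for $0<\ell<1/2$,
\[
\ell E[wX]\leq\log E[we^{\ell X}]\leq\log h+m\Lambda(\ell).
\]
For $\ell=(\tau-1)/(2\tau)$, Equation \eqref{tau} shows that the right side is $m(\tau-1)^2/(2\tau)=\ell m(\tau-1)$. Hence $E[wX]\leq m(\tau-1)$ and
\[
E_\ba[g(\by,\ba)]=E[\bu_t'\bz_t]\leq\sqrt{m\tau}.
\]
Together with \eqref{denominator} and $g(\by,\ba)\geq\eff(\by)K(\Gam\ba)$, this proves the first assertion.\\

We now prove the second assertion, so let $\bz_t=\eps_t$. For a filter $\bb$ of unit norm, the variables $\bb(t-1)$ and $\ba'\eps_t/|\ba|$ are orthonormal. Bessel's inequality for $\bb(t)$ and $\rho\geq0$ give
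\begin{equation}\label{white}
K(\Gam\ba)\leq\sqrt{1-\rho^2}\,|\ba|\leq\frac{\pi}{h}|\ba|.
\end{equation}
The linear predictor $\by_t=\rho\by_{t-1}+\sqrt{1-\rho^2}\,\eps_t$ is $h$-coherent and has $g(\by,\ba)=\sqrt{1-\rho^2}\,|\ba|$. Its efficiency is at least one, which settles the case $\tau<1+4\eta$. By enlarging $C$, it also settles any bounded range of $m$.

Assume therefore that $m$ is large and $\tau\geq1+4\eta$. Define
\[
\tau_0:=(1-\eta)\tau,\qquad p_0:=P\big(\chi^2_{m-1}>(m-1)\tau_0\big),\qquad\theta:=\frac{\pi}{hp_0}.
\]
We first show that $\theta$ is small. Put $k:=(m-1)/2\geq1$. We use $\int_x^\infty y^{k-1}e^{-y}dy\geq x^{k-1}e^{-x}$ at $x=k\tau_0$, and Stirling's bound $\int_0^\infty y^{k-1}e^{-y}dy\leq3k^{k-1/2}e^{-k}$. They give
\[
p_0\geq\frac{e^{-kI(\tau_0)}}{3\tau_0\sqrt k}\geq\frac{e^{-mI(\tau_0)/2}}{3\tau\sqrt m}.
\]
Since $\eta\leq1/2$, we have $(1-\eta)\tau\geq1+\eta$, and so
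\[
I(\tau)-I(\tau_0)=\eta\tau+\log(1-\eta)\geq\eta(\tau-1-\eta)\geq\eta^2\tau.
\]
As $h=e^{mI(\tau)/2}$, it follows that
\[
hp_0\geq\frac{\exp(m^{1/3}\tau/2)}{3\tau\sqrt m}\geq\frac{\exp(m^{1/3}/2)}{3\sqrt m}.
\]
Thus $\theta\leq\eta$ once $m$ exceeds an absolute constant.

The predictor is a unit vector $\by_t=\bu_t$ that turns only after a large innovation. Let $\br_t:=\eps_t-(\bu_{t-1}'\eps_t)\bu_{t-1}$ and
\[
\bu_t:=\begin{cases}
\cos(\theta)\,\bu_{t-1}+\sin(\theta)\,\br_t/|\br_t|&\textrm{if }|\br_t|^2>(m-1)\tau_0,\\
\bu_{t-1}&\textrm{otherwise}.
\end{cases}
\]
The recursion commutes with orthogonal transformations. Hence the uniform law on the sphere is stationary, and the stationary version of $(\bu_t,\eps_t)$ is a predictor whose law is rotation invariant. All aggregates have the same crossing probability, which must equal its average $p_0\theta/\pi=1/h$. The predictor is therefore $h$-coherent.

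Invariance also gives $g(\by,\ba)=c|\ba|$ for a constant $c$. The variable $\bu_{t-1}'\eps_t$ is centered and independent of $|\br_t|^2$, which has the $\chi^2_{m-1}$ law. By Proposition \ref{direction},
\[
c\,E_\ba|\ba|=E[\bu_t'\eps_t]=\sin(\theta)\,E\big[|\br_t|;\ |\br_t|^2>(m-1)\tau_0\big]\geq p_0\sin(\theta)\sqrt{(m-1)\tau_0}.
\]
With \eqref{white} and $E_\ba|\ba|\leq\sqrt m$, we conclude that
\[
\eff(\by)\geq\frac{\sin\theta}{\theta}\sqrt{(1-1/m)(1-\eta)}\,\sqrt\tau\geq(1-C\eta)\sqrt\tau,
\]
as claimed.\hfill\qedsymbol\\

\textbf{Remarks}\\
By Equation \eqref{tau}, $\tau\to1$ if and only if $\log(h)/m\to0$, while $\tau\sim2\log(h)/m$ when this ratio diverges. The upper bound uses coherence only through the crossing probability averaged over $\ba$.

Some constraint on the aggregates is indispensable. For $\bz_t=\eps_t$, let $x$ be the upper $1/h$ quantile of the standard Gaussian law. Predict each component by the sign of its latest value that exceeds $x$ in modulus. Each component then has HT $h$ and accuracy at least $\sqrt{2\pi}\,x/h$. By \eqref{white}, this improves on M-SSA by a factor of at least $\sqrt{2/\pi}\,x\sim2\sqrt{\log(h)/\pi}$, whatever the value of $m$.

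The constant improves if $m=n$ and each target applies the same scalar filter to its own original innovation series, with arbitrary full-rank $\boldsymbol{\Sigma}$. Then $\bT$ is a multiple of $\bI$, so that $N^2\leq|\ba|^2/(1-\eta)$ for any choice of $\eta\in(0,1/2]$. Letting $\eta\to0$ gives $\eff(\by)\leq\sqrt{\tau m/(m-1)}$. For $128$ such series and $h=17.26$, the HT of the nowcasts in Wildi (2026b), this bound is below $1.16$.

\section{Applications}\label{applications}

We apply Proposition \ref{direction} to two specific systems. In the first, the optimality of M-SSA also holds for the probability of a correct sign. In the second, coherence has a cost that no nonlinear predictor can avoid.

\subsection{Smoothing: Sign Accuracy}

Consider the endpoint smoothing problem
\[
\bz_t=\bx_t=\phi\bx_{t-1}+\sqrt{1-\phi^2}\,\eps_t,\qquad0\leq\phi<1,\qquad n=m\geq3.
\]
We assume that $h\geq\pi/\arccos\phi$, which is the HT of the data. The sign accuracy of an aggregate is $SA(\by,\ba):=P(\ba'\by_t\cdot\ba'\bz_t>0)$. On $[0,\pi/2]$, define
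\[
F(\alpha):=\arccos(\phi\cos\alpha)-\alpha,\qquad\textrm{so that}\qquad\frac{dF}{d\alpha}=\frac{\phi\sin\alpha}{\sqrt{1-\phi^2+\phi^2\sin^2\alpha}}-1.
\]
The derivative is non-decreasing and at most $\phi-1$. Hence $F$ is convex and decreases strictly from $\arccos\phi$ to $0$. Let $\alpha_h:=F^{-1}(\pi/h)$.

\begin{Proposition}
In this model, the best sign accuracy of a causal linear filter with HT at least $h$ is $1-\alpha_h/\pi$. A single $h$-coherent linear predictor attains it for all aggregates. For standard Gaussian weights, every $h$-coherent predictor satisfies
\[
E_\ba[SA(\by,\ba)]\leq1-\frac{\alpha_h}{\pi}+\frac{C_\phi}{\sqrt m},
\]
where $C_\phi$ depends only on $\phi$.
\end{Proposition}

\textbf{Proof}: Suppose that $\bb(t)$ has correlation $\cos\alpha\geq0$ with $\ba'\bx_t$, so that its sign accuracy is $1-\alpha/\pi$. Then $\bb(t-1)$ has correlation $\phi\cos\alpha$ with $\ba'\bx_t$. By the triangle inequality for angles between random variables, the angle between $\bb(t-1)$ and $\bb(t)$ is at least $F(\alpha)$. The HT constraint therefore implies $\alpha\geq\alpha_h$. The triangle inequality is an equality if $\bb(t)$ is a non-negative combination of $\bb(t-1)$ and $\ba'\bx_t$. This holds for all aggregates of $\by_t=c\by_{t-1}+\bx_t$, with $0\leq c<1$. Their autocorrelation $(c+\phi)/(1+c\phi)$ equals $\rho$ for a suitable $c$, which proves the first two claims.

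For a general predictor, let $\alpha_t$ and $\beta_t$ be the angles $\angle(\bu_t,\bx_t)$ and $\angle(\bu_{t-1},\bx_t)$, both truncated at $\pi/2$. Then $E_\ba[SA(\by,\ba)]\leq1-E[\alpha_t]/\pi$ and $\angle(\bu_t,\bu_{t-1})\geq\beta_t-\alpha_t$. The cosines of $\alpha_t$ and $\beta_t$ are the positive parts of $\bu_t'\bx_t/|\bx_t|$ and $\bu_{t-1}'\bx_t/|\bx_t|$. The model equation thus gives
\[
|\cos\beta_t-\phi\cos\alpha_{t-1}|\leq\frac{\big||\bx_{t-1}|-|\bx_t|\big|+|\bu_{t-1}'\eps_t|}{|\bx_t|}.
\]
The mean of the right side is at most $3/\sqrt{m-2}$, because $\Var|\bx_t|\leq1$, $E[(\bu_{t-1}'\eps_t)^2]\leq1$ and $E|\bx_t|^{-2}=1/(m-2)$. Difference quotients of $\arccos$ are bounded when one argument lies in $[0,\phi]$ and the other in $[0,1]$. Proposition \ref{direction}, stationarity and Jensen's inequality therefore yield
\[
F(\alpha_h)=\frac{\pi}{h}\geq E[\beta_t]-E[\alpha_t]\geq E[F(\alpha_t)]-\frac{c_\phi}{\sqrt m}\geq F(E[\alpha_t])-\frac{c_\phi}{\sqrt m},
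\]
where $c_\phi$ depends only on $\phi$. Since the slope of $F$ is at most $\phi-1$, it follows that $E[\alpha_t]\geq\alpha_h-c_\phi/((1-\phi)\sqrt m)$.\hfill\qedsymbol

\subsection{Targets of Mixed Persistence}

Let $n=m=2k$, and split the innovations into two blocks $\eps_{1t},\eps_{2t}\in\R^k$. The targets are
\[
\bz_{1t}:=\frac{1}{10}\sum_{j=0}^{99}\eps_{1,t-j},\qquad\bz_{2t}:=3\eps_{2t}.
\]
The first block has unit variances and autocorrelation $0.99$, while the second is white noise.

\begin{Proposition}\label{mixed}
In this model, for $h=6$ and all sufficiently large $k$, every $h$-coherent predictor has $\eff(\by)<0.91$.
\end{Proposition}

\textbf{Proof}: Let $\ba=(\ba_1',\ba_2')'$ be standard Gaussian. For given weights, define the unit variance process $r_t=\frac12r_{t-1}+\frac{\sqrt3}{2}\ba_2'\eps_{2t}/|\ba_2|$. The linear filter output
\[
\frac{\sqrt3}{2}\,\frac{\ba_1'\bz_{1t}}{|\ba_1|}+\frac12r_t
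\]
has unit variance and autocorrelation $0.8675>\cos(\pi/6)$. Proposition \ref{relax} gives $K(\Gam\ba)\geq\frac{\sqrt3}{2}|\ba_1|+\frac{3\sqrt3}{4}|\ba_2|$, and so
\[
E_\ba[K(\Gam\ba)]\geq\frac{5\sqrt3}{4}\sqrt{k-1}\geq2.165\sqrt{k-1}.
\]

Now take an $h$-coherent predictor, and let $\tilde\bu_t$ be the direction of its second block. Put $\theta_t:=\min(\angle(\tilde\bu_t,\tilde\bu_{t-1}),\pi/2)$. Proposition \ref{direction}, applied to this block alone, gives $E[\theta_t]\leq\pi/6$. Decomposing $\tilde\bu_t$ along $\tilde\bu_{t-1}$ and its orthogonal complement, we have
\[
|\tilde\bu_t'\eps_{2t}|\leq|\tilde\bu_{t-1}'\eps_{2t}|+|\eps_{2t}|\sin\theta_t,
\]
and this also holds if one of the two directions is zero. By the Cauchy-Schwarz inequality,
\[
\bu_t'\bz_t\leq\sqrt{|\bz_{1t}|^2+9(\tilde\bu_t'\eps_{2t})^2}
\leq\max(|\bz_{1t}|,|\eps_{2t}|)\sqrt{1+9\sin^2\theta_t}+3|\tilde\bu_{t-1}'\eps_{2t}|.
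\]
The last term has mean at most $3$, and both norms differ from $\sqrt k$ by $O(1)$ in mean absolute value. For $0<\theta\leq\pi/2$, the Laurent series of $1/\sin^2\theta$ has positive coefficients, so that $1/\sin^2\theta\geq1/\theta^2+1/3$. Therefore
\[
9\sin^2\theta\leq\frac{27\theta^2}{3+\theta^2}\leq\frac{27}{8}(\theta+\theta^2),
\]
where the second inequality is equivalent to $(\theta-1)^2(\theta+3)\geq0$. It follows that $\sqrt{1+9\sin^2\theta}\leq1+\sqrt{27/8}\,\theta$, and hence
\[
E_\ba[g(\by,\ba)]=E[\bu_t'\bz_t]\leq\left(1+\frac{\pi}{6}\sqrt{\frac{27}{8}}\right)\sqrt k+O(1)\leq1.962\sqrt k+O(1),
\]
uniformly over predictors. The claim follows from $1.962/2.165<0.907$.\hfill\qedsymbol

\section{Conclusion}\label{conclusion}

For stationary Gaussian data, the HT guarantee of M-SSA can be extended from the components of a forecast to all of their linear combinations. Among linear filters of a given length, with no more targets than series, the worst-case cost is a factor $(3+\rho/\rho_{max})/2$ in explained variance. It is exactly two if the HT is prescribed as an equality.\\

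Under this guarantee, nonlinear predictors offer little beyond the M-SSA frontier in large systems. When accuracy is the covariance of the predicted sign with the target, the largest simultaneous improvement is asymptotically $\sqrt\tau$, and it vanishes exactly when $\log h=o(m)$. For the probability of a correct sign we have proved a corresponding bound only in the autoregressive model of Section \ref{applications}.\\

Two questions remain open. Proposition \ref{mixed} shows that nonlinear predictors also pay for coherence, but it does not identify their worst-case cost. In addition, we have imposed one HT on all aggregates, whereas M-SSA allows a different HT for each target.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item {\AA}str\"om, K.J. and Bernhardsson, B. (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. \emph{Proceedings of the 41st IEEE Conference on Decision and Control}.
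\item Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction}. Springer.
\item Goemans, M.X. and Williamson, D.P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM} 42.
\item Hyndman, R.J., Ahmed, R.A., Athanasopoulos, G. and Shang, H.L. (2011). Optimal combination forecasts for hierarchical time series. \emph{Computational Statistics and Data Analysis} 55.
\item Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. \emph{Proceedings of the IEEE} 74.
\item Meister, D., Aurzada, F., Lifshits, M.A. and Allg\"ower, F. (2022). Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system. \emph{Proceedings of the 61st IEEE Conference on Decision and Control}.
\item Rice, S.O. (1944). Mathematical analysis of random noise. \emph{Bell System Technical Journal} 23.
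\item Wickramasuriya, S.L., Athanasopoulos, G. and Hyndman, R.J. (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. \emph{Journal of the American Statistical Association} 114.
\item Wildi, M. (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. \emph{Journal of Business Cycle Research} 20.
\item Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.
\item Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.
\item Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.
\end{list}

\end{document}
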